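# Closing the Observability Gap of Embedded Riccati Observers for Smooth Systems with Bounded States, with Application to Biased and Networked Inertial Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial navigation can be embedded in a linear time-varying system and solved by a Riccati observer. The usual embeddings can require more observability than the nonlinear problem does, and they lose their linearity under a gyroscope bias. We remove both restrictions for every smooth system whose state stays inside a known box and whose inputs and measurements are bounded. The state is embedded by the polynomials of degree at most $N$. Each measurement equation is multiplied by the same polynomials, and the truncation remainders are evaluated at the current estimate. The gain solves a Riccati equation that does not involve the estimate. We prove that a motion is exponentially detectable if and only if, for some $N$ and some forgetting factor, one block of the Riccati matrix is asymptotically below a threshold. The observer then converges exponentially from every initial estimate, and any rate below the detectability rate is attained for large $N$. The same holds for sensors spread over a directed, switching network with arbitrarily weak coupling, provided that it is uniformly connected over time and that all nodes know the inputs. The results apply to navigation with gyroscope and accelerometer biases. The required degree may be large, and we give no practical bound on it.

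## I. Introduction

An Inertial Navigation System (INS) integrates the readings of an Inertial Measurement Unit (IMU) and corrects the drift with aiding sensors. Filters based on linearization, including the invariant extended Kalman filter [2], do this with local guarantees. Global guarantees can be obtained by adding states until the model becomes linear [3], [4].

Benahmed, Berkane and Hamel [1] give this approach a general form. They embed the navigation state in $\mathrm{SE}_5(3)$ and move the inertial-frame measurements into the output matrix. A single Riccati equation, independent of the estimate, then serves a large family of sensors. Their conclusion raises two issues. First, the embedded system needs a stronger observability condition than the original one, which they suggest repairing with pseudo-measurements. Second, sensor biases are left untreated. Liu and Shen [5] meet the same gap for a wider class of systems on groups. They repair it in examples and obtain semi-global stability with biases. Behind both works lies one question: *which nonlinear estimation problems can be solved by a fixed embedding and a Riccati equation?*

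Koopman observers [6]–[8] lead to the same question. In [7], nonlinear observability is shown to be equivalent to injectivity of the lifted observability map on differences of two embedded states. Observability of the whole lifted linear system is stronger. Other general methods give up the architecture. Nonlinear Luenberger observers for systems with inputs use a transformation that depends on the input history [9]. Full information estimation needs only detectability, but solves nonconvex problems globally [12]. For sensor networks, the linear theory is well developed [13], whereas the nonlinear results of [14], [15] are local or need contraction conditions and strong coupling.

In this paper, we answer the question for smooth systems with bounded states and data. The architecture handles exactly the exponentially detectable motions, and this condition is necessary for any robust exponential estimator.

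- The observer comes with a test on its Riccati matrix that implies global exponential convergence and robustness (Theorem 1).
- Every exponentially detectable motion passes the test at a sufficiently high degree, with arbitrarily small loss of rate (Theorem 2). This remains true on uniformly connected networks whose nodes share the inputs but know only their own sensors.
- For a single node, even without detectability, the Riccati ellipsoid recovers the set of states consistent with the data as the degree grows (Theorem 3).

Several ingredients of the observer are known. Multiplying an equation by polynomials is standard in moment relaxations [16], and products of outputs or residuals are used in [17], [18]. The Riccati treatment of Lipschitz remainders goes back at least to [19], and re-embedding of the estimate is used, for example, in [20]. The network coupling is a continuous-time form of consensus on information [13], and the ellipsoid is of the type introduced in [21]. The contribution is the proof that this combination loses no detectability. Its main step is Lemma 3.

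## II. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|u\|_P^2=u^\top Pu$. The matrix $[\omega]_\times$ represents the cross product with $\omega$. Let $\Omega=[-1,1]^n$, and let $\mathrm{sat}$ be the Euclidean projection onto $\Omega$. A *curve* is an absolutely continuous map from a time interval into $\Omega$. Differential equations and inequalities hold for almost every time. Norms $\|\cdot\|_{C^j}$ involve state derivatives only and are taken over $\Omega$ unless stated otherwise.

For a multi-index $\nu$, let $|\nu|=\sum_l\nu_l$, and let $T_\nu(x)=\prod_l\cos(\nu_l\arccos x_l)$ be the Chebyshev polynomial. For $\psi=\sum_\nu\psi_\nu T_\nu$, set
$$
\Pi_N\psi=\sum_{|\nu|\le N}\psi_\nu T_\nu,\qquad |\psi|_j^2=\sum_\nu\max(1,|\nu|)^{2j}\psi_\nu^2 .
$$
We fix $r=n+2$ and $k=3n+8$.

The letter $K$ denotes a constant that may change from line to line. It may depend on the model and on fixed rate, detectability and network parameters. It does not depend on time or on the motion. Dependence on $N$ or on another free parameter is shown by a subscript.

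## III. Problem Formulation

### A. Kinematic Model

A rigid body with attitude $R\in\mathrm{SO}(3)$, position $p$ and velocity $v$ satisfies
$$
\dot p=v,\quad \dot v=g+R(a-b_a),\quad \dot R=R[\omega-b_\omega]_\times,\quad \dot b_\omega=\dot b_a=0. \tag{1}
$$
Here $\omega$ and $a$ are the IMU readings, $b_\omega$ and $b_a$ are unknown biases, and $g$ is gravity. Each aiding sensor supplies an equation between the state and its reading $y$. For example, a position receiver with lever arm $b$ supplies $p+Rb-y=0$. We therefore study the general model
$$
\dot x=f(x,d),\qquad h_i(x,d)=0,\quad i=1,\dots,m, \tag{2}
$$
where $x\in\mathbb R^n$ and the *data* $d(t)$ collect all inputs and measurements. Each $h_i$ may be vector-valued, and $h$ denotes their concatenation.

**Assumption 1 (Generic Model).** The maps $f$ and $h$ are $C^\infty$. The data are measurable and take values in a known compact set $\mathcal D$.

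A *motion* is a solution $(x,d)$ of (2) on $[0,\infty)$ with $x(t)$ in the interior of $\Omega$. Any known box of states can be rescaled to $\Omega$.

The index $i$ labels the nodes of a network. Node $i$ knows $f$, $h_i$ and the entries of $d$ on which these two maps depend. It receives the observer state of node $j$ with a measurable weight $w_{ij}(t)\in[0,\bar w]$, where $w_{ii}=0$.

**Assumption 2 (Connectivity).** There are $\tau_0,\theta_0>0$ such that, over every interval of length $\tau_0$, all entries of the transition matrix of $\dot q_i=\sum_jw_{ij}(q_j-q_i)$ are at least $\theta_0$.

This holds if, on every interval of some fixed length, the arcs whose integrated weights exceed a fixed positive number form a strongly connected graph. The weights need not be large. An on-board observer is the case $m=1$, in which the assumption is trivial and all coupling terms below disappear. Both assumptions are in force throughout.

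### B. Objective

For a curve $\xi$, define its mismatch with the data by
$$
\mathcal E_\xi=\|\dot\xi-f(\xi,d)\|^2+\|h(\xi,d)\|^2 .
$$

**Definition 1 (Exponential Detectability).** A motion is $(c,\alpha)$-*detectable*, with $c,\alpha>0$, if for all $0\le s\le t$ and all curves $\xi$ on $[s,t]$,
$$
\|\xi(t)-x(t)\|^2\le c\,e^{-\alpha(t-s)}\|\xi(s)-x(s)\|^2+c\int_s^te^{-\alpha(t-\tau)}\mathcal E_\xi\,d\tau . \tag{3}
$$
Its *detectability rate* $\alpha^\star$ is the supremum of the admissible $\alpha$, or zero if there is none.

This is the integral form of incremental input/output-to-state stability [10], [11], imposed along one motion and for all sensors jointly. All rates in this paper refer to squared errors.

The condition is necessary for robust exponential estimation, by the usual argument. Any curve $\xi$ could be the true trajectory, with model and sensor errors of size $\mathcal E_\xi$. Suppose that an estimator, started at any time $s$ from any guess, satisfies (3) for every $\xi$, with its estimate in place of $x$. Start it from $x(s)$. The choice $\xi=x$ shows that its estimate is $x$, and (3) follows.

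Our objective is an observer with the architecture of [1] that needs no observability condition beyond (3).

## IV. Main Result

### A. Motivation

Suppose that the state is embedded by a map $\Phi$ and that $h=0$ is used as a linear measurement. A linear filter must then also consider signed mixtures $\sum_lc_l\Phi(\xi_l)$. Such a mixture fits the data whenever $\sum_lc_lh(\xi_l,d)=0$, even if no $\xi_l$ does. Enlarging $\Phi$ does not remove these mixtures.

However, $h=0$ implies $\gamma h=0$ for every function $\gamma$. If all these equations are imposed, each point of the mixture must fit the data. We now turn this observation into a finite-dimensional design with uniform estimates.

### B. Pre-Processing of the Measurements

Fix $N\ge1$ and define
$$
\Phi(x)=\big(|\nu|^{-r}T_\nu(x)\big)_{1\le|\nu|\le N}\in\mathbb R^M,\qquad M=\binom{N+n}{n}-1 .
$$
The entries of degree one are the coordinates of $x$. Thus $x=H\Phi(x)$ with $H=[I_n\ \ 0]$, and no inversion is needed. For a scalar function $\psi$, put $[\psi]=(|\nu|^r\psi_\nu)_{1\le|\nu|\le N}$, so that $\Pi_N\psi=\psi_0+[\psi]^\top\Phi$. For a vector-valued function, $[\,\cdot\,]$ has one column per component. Let
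$$
F=\frac{\partial\Phi}{\partial x}f,\qquad G_i=\begin{bmatrix}1\\ \Phi\end{bmatrix}\otimes h_i,\qquad A(d)=[F(\cdot,d)]^\top,\qquad C_i(d)=[G_i(\cdot,d)]^\top .
$$
The remainders $F^\circ=F-A\Phi$ and $G_i^\circ=G_i-C_i\Phi$ contain only terms of degree zero or of degree above $N$. Along a motion, $z=\Phi(x)$ satisfies exactly
$$
\dot z=A(d)z+F^\circ(x,d),\qquad 0=C_i(d)z+G_i^\circ(x,d). \tag{4}
$$
With $D=\mathrm{diag}(|\nu|^{k-r})$, choose the weights
$$
V=D^2/N,\qquad Q_i=N\,\mathrm{diag}(1,D^{-2})\otimes I .
$$

**Proposition 1.** There is a constant $\kappa$, depending only on the model, such that for all $N$, $i$, $d\in\mathcal D$ and $x,x'\in\Omega$,
$$
\|\Delta\Phi\|^2+\|\Delta F^\circ\|^2_{V^{-1}}+\|\Delta G_i^\circ\|^2_{Q_i}\le\kappa\|x-x'\|^2, \tag{5}
$$
where $\Delta$ denotes the difference of the values at $x$ and $x'$.

*Proof:* See Appendix A. ∎

### C. Observer Design

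Fix a forgetting factor $\lambda>0$. Node $i$ outputs $\hat x_i=\mathrm{sat}(Hz_i)$, where
$$
\begin{aligned}
\dot z_i={}&Az_i+F^\circ(\hat x_i,d)-P_iC_i^\top Q_i\big(C_iz_i+G_i^\circ(\hat x_i,d)\big)\\
&+P_i\big(\Phi(\hat x_i)-z_i\big)+P_i\sum_jw_{ij}P_j^{-1}(z_j-z_i),
\end{aligned}\tag{6}
$$
$$
\begin{aligned}
\dot P_i={}&\lambda P_i+AP_i+P_iA^\top+V-P_i(C_i^\top Q_iC_i+I)P_i\\
&+\sum_jw_{ij}\big(P_i-P_iP_j^{-1}P_i\big),\qquad P_i(0)=I .
\end{aligned}\tag{7}
$$
The first line of (6) is a Kalman filter for (4). The next term uses $\Phi(\hat x_i)$ as a pseudo-measurement of $z$, and the last term couples the nodes. The initial values $z_i(0)$ are arbitrary. As in [1], the Riccati equation does not involve the estimate.

### D. Error Dynamics and the Riccati Test

Convergence is governed by
$$
\sigma(t)=\max_i\|HP_i(t)H^\top\|.
$$

**Lemma 1.** For any data, (6)–(7) has global solutions and $K_N^{-1}I\preceq P_i\preceq K_NI$. For any curve $\xi$, the function $W=\max_i\|z_i-\Phi(\xi)\|^2_{P_i^{-1}}$ satisfies $\max_i\|\hat x_i-\xi\|^2\le\sigma W$ and
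$$
\dot W\le-\lambda W+\Big(\sqrt\kappa\,\max_i\|\hat x_i-\xi\|+K_N\sqrt{\mathcal E_\xi}\Big)^2 . \tag{8}
$$

*Proof:* See Appendix B. ∎

Along a motion, the choice $\xi=x$ gives $\dot W\le-(\lambda-\kappa\sigma)W$. This suggests the test $\kappa\sigma<\lambda$, which can be monitored without knowing the state.

**Theorem 1.** Let $\mu,\varepsilon>0$ satisfy $\mu+\kappa\varepsilon<\lambda$, and suppose that $\sigma(t)\le\varepsilon$ for all $t\ge T$. Then, for all $0\le s\le t$, all values $z_i(s)$ and all curves $\xi$,
$$
\max_i\|\hat x_i(t)-\xi(t)\|^2\le K_{N,T}\Big(e^{-\mu(t-s)}\max_i\|z_i(s)-\Phi(\xi(s))\|^2+\int_s^te^{-\mu(t-\tau)}\mathcal E_\xi\,d\tau\Big). \tag{9}
$$
Moreover, any two solutions of (6) with the same data converge to each other at rate $\mu$.

*Proof:* See Appendix B. ∎

### E. Detectability and Global Exponential Stability

We show that detectability forces the test to succeed. The first lemma bounds the Riccati matrices by means of a transport equation.

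**Lemma 2.** Fix a node $i$ and an interval $[s,t]$ of length $\ell$. Let $\varphi(\tau,\zeta)$ and $\gamma(\tau,\zeta)$ be smooth in $\zeta\in\Omega$, with $\varphi$ Lipschitz and $\gamma$ measurable in $\tau$. Put
$$
\rho=\partial_\tau\varphi+\nabla\varphi\cdot f-\gamma^\top h_i,\qquad q_j(\tau)=\big\|[\varphi(\tau)]\big\|^2_{P_j(\tau)} .
$$
Suppose that $\|\rho\|_{C^r}^2+N^{-1}(\|\varphi\|_{C^k}^2+\|\gamma\|_{C^k}^2)\le E$ on $[s,t]$, with $E>0$. Then:

(a) $q_i(t)\le e^{(\lambda+m\bar w)\ell}\big(q_i(s)+K\ell E\big)$.

(b) If $\gamma=0$, then $\max_jq_j(t)\le e^{\lambda\ell}\big(\max_jq_j(s)+K\ell E\big)$.

(c) If $\gamma=0$ and $\ell=\tau_0$, then $\max_jq_j(t)\le K\big(\min_jq_j(s)+E\big)$.

*Proof:* See Appendix C. ∎

The second lemma converts the nonlinear inequality (3) into a linear identity of the form that Lemma 2 needs. Solutions of $\dot\xi=f$ may leave $\Omega$, so we work on $\Omega'=[-2,2]^n$. Multiply $f$ and $h$ by a smooth cutoff that equals one on $\Omega$ and vanishes near $\partial\Omega'$. This changes neither the observer nor Definition 1. Let $\chi\ge0$ be a smooth function whose zero set is $\Omega$.

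**Lemma 3.** Let $(x,d)$ be $(c,\alpha)$-detectable and let $0<\beta<\alpha/2$. Let $t_1>0$, and let $\psi$ be smooth on $\Omega'$ with $\psi(x(t_1))=0$. There are functions $\varphi,\gamma$ on $[0,t_1]\times\Omega'$, with the regularity required in Lemma 2, and a number $0\le\eta\le K$ such that
$$
\partial_s\varphi+\nabla\varphi\cdot f=\gamma^\top h+\eta\chi\varphi,\qquad\varphi(t_1)=\psi, \tag{10}
$$
$$
\|\varphi(s)\|_{C^{k+1}(\Omega')}+\|\gamma(s)\|_{C^k(\Omega')}\le Ke^{-\beta(t_1-s)}\|\psi\|_{C^{k+1}(\Omega')} . \tag{11}
$$

*Proof:* See Appendix D. ∎

The decay in (11) holds for high derivatives on the whole box, although the flow of $f$ may be unstable there. We can now state the main theorem.

**Theorem 2.** Under Assumptions 1 and 2:

(a) Let $c,\varepsilon>0$ and $0<\lambda<\alpha$. There are $N_0,T,\delta>0$ with the following property. Let $(x,d)$ be any $(c,\alpha)$-detectable motion, let $N\ge N_0$, and run (7) with any data $\tilde d$ such that $\sup_t\|\tilde d-d\|\le\delta$. Then $\sigma(t)\le\varepsilon$ for all $t\ge T$.

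(b) For every motion, with (7) driven by its exact data,
$$
\alpha^\star=\sup_{\lambda>0,\ N\ge1}\ \max\Big\{0,\ \lambda-\kappa\limsup_{t\to\infty}\sigma(t)\Big\}. \tag{12}
$$
In particular, the motion is exponentially detectable if and only if $\kappa\limsup_{t\to\infty}\sigma(t)<\lambda$ for some $\lambda$ and $N$.

*Proof:* See Appendix E. ∎

Take $0<\mu<\lambda<\alpha$ and $\varepsilon<(\lambda-\mu)/\kappa$ in part (a). Relative to the data $\tilde d$, the true trajectory has mismatch $\mathcal E_x\le K\|\tilde d-d\|^2$. Hence (9), with $\xi=x$, gives global exponential convergence at rate $\mu$ at every node, up to an error proportional to the data error. One pair $(\lambda,N)$ serves all $(c,\alpha)$-detectable motions. Weak coupling can increase $N_0$, but it does not limit the rate.

The products in $G_i$ cannot be dropped, even for a compass that measures a constant heading.

**Proposition 2.** Let $n=m=1$, $f=0$ and $h=(\cos2x,\sin2x)^\top-d$. Every motion has $\alpha^\star=\infty$. If $G_1$ is replaced by $h$ alone, then $\kappa\liminf_{t\to\infty}\sigma(t)\ge\lambda$ for every $N$, every $\lambda$, every weight $Q_1\succ0$ and every $\kappa$ satisfying (5).

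*Proof:* See Appendix F. ∎

### F. Motions That Are Not Detectable

Let $m=1$ and $z_1(0)=\Phi(0)$. Let $\mathcal X(t)$ be the set of endpoints of the solutions of (2) on $[0,t]$ that remain in $\Omega$. Define
$$
\mathcal X_N(t)=\big\{\zeta\in\Omega:\ \|z_1(t)-\Phi(\zeta)\|^2_{P_1(t)^{-1}}\le\bar W\big\},\qquad \bar W=n\kappa\max(1,4/\lambda).
$$

**Theorem 3.** For any data and any fixed $t>0$ with $\mathcal X(t)\ne\emptyset$, we have $\mathcal X(t)\subset\mathcal X_N(t)$ for every $N$. Moreover, $\mathcal X_N(t)\to\mathcal X(t)$ in the Hausdorff distance as $N\to\infty$.

*Proof:* See Appendix G. ∎

Thus a single ellipsoid in the embedding space can describe an unobservable heading, or several isolated candidate states, to any accuracy.

## V. Application to Inertial Navigation

Take $x=(R,p,v,b_\omega,b_a)\in\mathbb R^{21}$. Let the entries of $R$ range over $[-2,2]$ and the other states over a known box, and rescale to $\Omega$. The four measurement types of [1] have the residuals
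$$
R^\top(o-\iota p)-y,\qquad p+Rb-y,\qquad v-y,\qquad R^\top v-y,
$$
where $o$ is a known inertial vector and $\iota\in\{0,1\}$. Any other smooth residual may be added. Examples are the range residual $\|p-o\|^2-y^2$, the altimeter residual $p_3-y$ and the single-axis velocity residual $(R^\top v)_1-y$. The sensors may be carried by the vehicle or by stations that receive its IMU signal. At one node at least, append the residual
$$
h_0(R)=(R^\top R-I_3,\ \det R-1).
$$

Call a motion of (1) *physically detectable at rate* $\alpha$ if (3) holds, for some $c$, for the curves whose attitude lies in $\mathrm{SO}(3)$. This condition does not refer to any embedding.

**Corollary 1.** Suppose that the position, velocity and biases stay in the interior of the known box, and that Assumptions 1 and 2 hold. A motion of (1) is physically detectable if and only if $\kappa\limsup\sigma<\lambda$ for some $\lambda$ and $N$. If it is physically detectable at rate $\alpha$ and $0<\mu<\lambda<\alpha$, then (9) holds for all sufficiently large $N$. Every node then recovers $R,p,v,b_\omega,b_a$ exponentially, from every initial estimate.

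*Proof:* See Appendix H. ∎

A rotation-valued output is obtained by taking a rotation nearest to the attitude estimate, which at most doubles the error. This final map is not continuous everywhere, so the result is consistent with the topological obstruction on $\mathrm{SO}(3)$.

## VI. Conclusion

For smooth systems with bounded states and data, the observability gap of embedded Riccati observers can be closed. A fixed polynomial embedding, with products of the measurement equations, passes a Riccati test at some degree exactly when the motion is exponentially detectable. This covers inertial navigation with biased IMUs, both on board and over uniformly connected networks that share the IMU signal.

The result is structural, and we report no simulations. The dimension grows quickly: for $n=21$ it is $252$ at $N=2$ and $2023$ at $N=3$. The weights were chosen to simplify the proofs, the noise gain in (9) depends on $N$, and our bound on $N_0$ is not practical. It remains to find small embeddings that pass the test for common sensor suites.

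## Appendix

### A. Proof of Proposition 1

For integers $j\ge0$ and smooth $\psi$,
$$
|\psi|_j\le K_j\|\psi\|_{C^j},\qquad\|\psi\|_{C^j}\le K_j|\psi|_{2j+n},\qquad|\psi-\Pi_N\psi|_j\le N^{-1}|\psi|_{j+1}. \tag{13}
$$
The first bound is Parseval's identity for $\psi(\cos\theta_1,\dots,\cos\theta_n)$. The second follows from Markov's bound $|\nu|^{2j}$ on the derivatives of order $j$ of $T_\nu$, the Cauchy–Schwarz inequality, and $\sum_{\nu\ne0}|\nu|^{-2n}<\infty$. The third is immediate.

For $u\in\mathbb R^M$, we have $|u^\top\Phi|_r=\|u\|$ and $|u^\top\Phi|_k=\|Du\|$. Since $r=n+2$ and $k=2(r+2)+n$, (13) gives
$$
\|u^\top\Phi\|_{C^1}\le K\|u\|,\qquad\|u^\top\Phi\|_{C^{r+2}}\le K\|Du\|.
$$
The first inequality yields $\|\Delta\Phi\|\le K\|x-x'\|$.

Let $\psi=u^\top F=\nabla(u^\top\Phi)\cdot f$. The function $u^\top F^\circ$ differs from $\psi-\Pi_N\psi$ by a constant, and
$$
\|\psi-\Pi_N\psi\|_{C^1}\le KN^{-1}|\psi|_{r+1}\le KN^{-1}\|\psi\|_{C^{r+1}}\le KN^{-1}\|Du\|.
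$$
As $u$ is arbitrary, $\|D^{-1}\Delta F^\circ\|\le KN^{-1}\|x-x'\|$. Thus $\|\Delta F^\circ\|_{V^{-1}}^2\le KN^{-1}\|x-x'\|^2$.

Finally, $u^\top G_i=\gamma^\top h_i$ for a polynomial vector $\gamma$ with $|\gamma|_k^2=N\|u\|^2_{Q_i^{-1}}$. The same estimate gives $\|\Delta G_i^\circ\|^2_{Q_i}\le KN^{-1}\|x-x'\|^2$. Adding the three bounds proves (5).

### B. Proofs of Lemma 1 and Theorem 1

The matrices $S_i=P_i^{-1}$ satisfy
$$
\dot S_i=-\lambda S_i-S_iA-A^\top S_i-S_iVS_i+C_i^\top Q_iC_i+I+\sum_jw_{ij}(S_j-S_i). \tag{14}
$$
Let $\underline s$ and $\bar s$ be the smallest and largest eigenvalues among all the $S_i$. They are locally Lipschitz. Almost everywhere, their derivatives equal $u^\top\dot S_iu$ at a corresponding node and unit eigenvector. The coupling has a favorable sign there, and $V\succeq I/N$, so
$$
\dot{\underline s}\ge1-K_N(\underline s+\underline s^2),\qquad\dot{\bar s}\le K_N(1+\bar s)-\bar s^2/N .
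$$
This gives the bounds on $P_i$ and its global existence. Equation (6) is then globally Lipschitz in $(z_1,\dots,z_m)$.

Let $e_i=z_i-\Phi(\xi)$. Then
$$
\dot e_i=Ae_i+\delta_1-P_iC_i^\top Q_i(C_ie_i+\delta_2)+P_i(\delta_3-e_i)+P_i\sum_jw_{ij}S_j(e_j-e_i),
$$
where, with $\Delta$ the difference of the values at $\hat x_i$ and $\xi$,
$$
\delta_1=\Delta F^\circ-\frac{\partial\Phi}{\partial x}(\xi)\big(\dot\xi-f(\xi,d)\big),\qquad\delta_2=\Delta G_i^\circ+G_i(\xi,d),\qquad\delta_3=\Delta\Phi .
$$
For $W_i=e_i^\top S_ie_i$, equation (14) gives
$$
\begin{aligned}
\dot W_i={}&-\lambda W_i-\|S_ie_i\|_V^2+2e_i^\top S_i\delta_1-\|C_ie_i\|_{Q_i}^2-2e_i^\top C_i^\top Q_i\delta_2\\
&-\|e_i\|^2+2e_i^\top\delta_3+\sum_jw_{ij}\big(W_j-W_i-\|e_j-e_i\|^2_{S_j}\big)\\
\le{}&-\lambda W_i+\|\delta_1\|_{V^{-1}}^2+\|\delta_2\|_{Q_i}^2+\|\delta_3\|^2+\sum_jw_{ij}(W_j-W_i).
\end{aligned}
$$
At a maximizing node the last sum is nonpositive. Proposition 1 and the triangle inequality yield (8). Since $\mathrm{sat}$ is nonexpansive, $\|\hat x_i-\xi\|^2\le\|He_i\|^2\le\sigma W_i$. This proves Lemma 1.

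For Theorem 1, choose $\theta>0$ with $(1+\theta)\kappa\varepsilon\le\lambda-\mu$. By (8) and Young's inequality,
$$
\dot W\le-\mu W+K_N\mathbf 1_{[0,T]}W+K_N\mathcal E_\xi .
$$
Grönwall's lemma and the bounds on $P_i$ give (9). If $e_i$ is instead the difference of two solutions of (6), the same computation holds without the mismatch terms. This proves the last assertion.

### C. Proof of Lemma 2

Let $u=[\varphi]$. Let $\hat\gamma$ be the coefficient vector of $\Pi_N\gamma$ in the basis $(1,\Phi)$, so that $\hat\gamma^\top G_i=(\Pi_N\gamma)^\top h_i$. By the definitions of $A$ and $C_i$,
$$
\hat\rho:=\dot u+A^\top u-C_i^\top\hat\gamma=\big[\rho-\nabla(\varphi-\Pi_N\varphi)\cdot f+(\gamma-\Pi_N\gamma)^\top h_i\big].
$$
We have $\|[\psi]\|\le K\|\psi\|_{C^r}$. Since $2(r+1)+n+1\le k$, (13) also gives $\|\psi-\Pi_N\psi\|_{C^{r+1}}\le KN^{-1}\|\psi\|_{C^k}$. In addition, $\|u\|_V^2\le|\varphi|_k^2/N$ and $\|\hat\gamma\|^2_{Q_i^{-1}}\le|\gamma|_k^2/N$. Therefore
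$$
\|u\|_V^2+\|\hat\gamma\|^2_{Q_i^{-1}}+\|\hat\rho\|^2\le KE=:E'.
$$
Differentiating $q_i=u^\top P_iu$ along (7) gives
$$
\begin{aligned}
\dot q_i={}&\lambda q_i+\|u\|_V^2+2\hat\gamma^\top C_iP_iu-\|C_iP_iu\|_{Q_i}^2+2\hat\rho^\top P_iu-\|P_iu\|^2\\
&+\sum_jw_{ij}\big(q_i-\|P_iu\|^2_{S_j}\big).
\end{aligned}
$$
The Cauchy–Schwarz inequality gives $q_i^2\le q_j\|P_iu\|_{S_j}^2$. Completing the squares, we obtain
$$
\dot q_i\le\lambda q_i+E'+\sum_jw_{ij}\big(q_i-q_i^2/q_j\big), \tag{15}
$$
where the quotient is read as zero when $u=0$. Dropping the negative terms proves (a).

If $\gamma=0$, then (15) holds at every node. Its sum is nonpositive at a maximizing node, which proves (b).

For (c), use $(q_i+E')^2/(q_j+E')\le q_i^2/q_j+E'$. The functions $\varpi_i=1/(q_i+E')$ then satisfy
$$
\dot\varpi_i\ge-(\lambda+1)\varpi_i+\sum_jw_{ij}(\varpi_j-\varpi_i).
$$
The transition matrices of the consensus system are nonnegative. Variation of constants and Assumption 2 give $\varpi_i(t)\ge\theta_0e^{-(\lambda+1)\tau_0}\varpi_j(s)$ for all $i,j$, which is (c).

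### D. Proof of Lemma 3

The objects constructed here depend on the true motion. They serve only in the analysis.

**Step 1: a local gain.** Let $\bar A(t)$ and $\bar C(t)$ be the state Jacobians of $f$ and $h$ along the motion. For a Lipschitz function $e$ on $[0,t]$, the path $x+\theta e$ lies in $\Omega$ when $\theta$ is small. Insert it in (3), divide by $\theta^2$ and let $\theta\to0$:
$$
\|e(t)\|^2\le c\Big(e^{-\alpha t}\|e(0)\|^2+\int_0^te^{-\alpha(t-\tau)}\big(\|\dot e-\bar Ae\|^2+\|\bar Ce\|^2\big)d\tau\Big). \tag{16}
$$
Let
$$
\dot Y=-\alpha Y-Y\bar A-\bar A^\top Y-Y^2+\bar C^\top\bar C,\qquad Y(0)=I .
$$
Along $\dot e=(\bar A+Y)e$, the derivative of $e^\top Ye$ is $-\alpha e^\top Ye+\|Ye\|^2+\|\bar Ce\|^2$. The bracket in (16) thus equals $e(t)^\top Y(t)e(t)$, and $Y\succeq I/c$. The term $-Y^2$ gives $Y\preceq KI$, as in Appendix B. Hence $Y$ exists globally and $L=Y^{-1}\bar C^\top$ is bounded.

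For any bounded perturbation $B(t)$, the solutions of $\dot e=(\bar A-L\bar C+B)e$ satisfy $\frac{d}{dt}e^\top Ye\le(-\alpha+K\|B\|)e^\top Ye$. The transition matrix of this system from $s'$ to $t'$ therefore has norm at most
$$
K\exp\Big(-\frac\alpha2(t'-s')+K\int_{s'}^{t'}\|B\|\,d\tau\Big). \tag{17}
$$

**Step 2: staying far from the motion has a cost.** Let $\bar f=f-Lh$ and $\Gamma=\|h\|^2+\chi$. Fix $s\le t_1$, and let $X_\tau(\zeta)$ be the solution of $\dot X=\bar f$ with $X_s=\zeta\in\Omega'$. It remains in $\Omega'$, and $x$ is a solution of the same equation. Put
$$
J(s,\zeta)=\int_s^{t_1}\Gamma(\tau,X_\tau(\zeta))\,d\tau .
$$
We claim that, for every $\epsilon>0$ and all $s\le s'\le t'\le t_1$,
$$
\int_{s'}^{t'}\|X_\tau-x(\tau)\|\,d\tau\le\epsilon(t'-s')+K_\epsilon(1+J). \tag{18}
$$

Let $0<\theta<1$ and choose $\ell\ge1$ with $e^{-\alpha\ell}\le\theta^2$. The speed of $X$ is bounded, and $\chi$ has a positive lower bound on $\Omega'\setminus(1+\theta/2)\Omega$. Hence there is $J_0\in(0,\theta^2]$ such that $X$ stays in $(1+\theta)\Omega$ on every window $[\tau-\ell,\tau]\subset[s,t_1]$ on which $\int\Gamma\le J_0$.

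On such a window, $\xi=X/(1+\theta)$ is a curve in $\Omega$ with $\mathcal E_\xi\le K(\theta^2+\|h(X,d)\|^2)$. By (3), $\|X_\tau-x(\tau)\|\le K\theta$, where $K$ is independent of $\theta$. Choose $\theta$ so that $K\theta\le\epsilon$.

By Fubini's theorem, the times $\tau\in[s+\ell,t_1]$ whose windows have $\int\Gamma>J_0$ form a set of measure at most $\ell J/J_0$. Thus $\|X_\tau-x(\tau)\|\le\epsilon$ outside a set of measure at most $\ell+\ell J/J_0$. Since $\Omega'$ is bounded, (18) follows.

**Step 3: derivatives of the flow.** Write $\mathcal K$ for any quantity of the form $Ke^{KJ(s,\zeta)}$. At every point of the segment from $x(\tau)$ to $X_\tau$, the Jacobian of $\bar f$ differs from $\bar A-L\bar C$ by at most $K\|X_\tau-x(\tau)\|$. Apply (17) and (18), with $\epsilon$ so small that $K\epsilon\le\alpha/2-\beta$. The transition matrix of the variational equation along $X$ is then at most $\mathcal Ke^{-\beta(t'-s')}$. The same bound holds for the Jacobian averaged over the segment, which governs $X-x$. We deduce that
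$$
\|X_\tau-x(\tau)\|+\|\partial_\zeta^jX_\tau\|\le\mathcal Ke^{-\beta(\tau-s)},\qquad1\le j\le k+1. \tag{19}
$$
Indeed, the case $j=1$ has just been shown. For $j\ge2$, the derivative $\partial_\zeta^jX$ solves the variational equation with zero initial value and a forcing term. Each summand of the forcing is a bounded coefficient times a product of at least two lower derivatives of $X$. By induction,
$$
\|\partial^j_\zeta X_\tau\|\le\mathcal K\int_s^\tau e^{-\beta(\tau-\tau')}e^{-2\beta(\tau'-s)}d\tau'\le\mathcal Ke^{-\beta(\tau-s)} .
$$

Normalize $\|\psi\|_{C^{k+1}(\Omega')}\le1$. The chain rule and (19) give
$$
\|\partial_\zeta^jJ\|\le\mathcal K\ \ (1\le j\le k+1),\qquad\|\partial^j_\zeta(\psi\circ X_{t_1})\|\le\mathcal Ke^{-\beta(t_1-s)}\ \ (0\le j\le k+1). \tag{20}
$$
The case $j=0$ uses $\psi(x(t_1))=0$.

**Step 4: an exponential weight.** Following the Feynman–Kac formula, define
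$$
\varphi(s,\zeta)=e^{-\eta J(s,\zeta)}\,\psi(X_{t_1}(\zeta)). \tag{21}
$$
By (20), there is a constant $K'$, independent of $\eta$, such that
$$
\|\partial_\zeta^j\varphi(s,\zeta)\|\le K'(1+\eta)^je^{(K'-\eta)J}e^{-\beta(t_1-s)},\qquad0\le j\le k+1 .
$$
Choose $\eta=K'$. The dependence on $J$ disappears, and the bound on $\varphi$ in (11) follows.

The function $\varphi$ is Lipschitz in $s$. Differentiation along the flow gives $\partial_s\varphi+\nabla\varphi\cdot\bar f=\eta\Gamma\varphi$. This is (10) with
$$
\gamma=L^\top\nabla\varphi+\eta\varphi h ,
$$
and the bound on $\gamma$ follows from the bound on $\varphi$.

### E. Proof of Theorem 2

*Part (a).* Choose $\beta$ with $\lambda<2\beta<\alpha$. Let $\ell>0$ be a window length, to be fixed later. For $t\ge T:=\ell+\tau_0+1$, put $t_1=t-\tau_0$ and $t_0=t_1-\ell$. All functions below are built from the exact data $d$, whereas $P_i$ is driven by $\tilde d$.

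Fix a coordinate $l$. Let $\psi$ be the $l$-th component of the flow of $f$ from $t_1$ to $t$, minus $x_l(t)$. Then $\psi(x(t_1))=0$ and $\|\psi\|_{C^{k+1}(\Omega')}\le K$. Take $\varphi$ and $\gamma=(\gamma_1,\dots,\gamma_m)$ from Lemma 3, where $\gamma_j$ multiplies $h_j$.

We split $\varphi$ according to the sensors. On $[t_0,t]\times\Omega'$, solve by characteristics
$$
\begin{aligned}
\partial_s\varphi^0+\nabla\varphi^0\cdot f&=\mathbf 1_{s\le t_1}\,\eta\chi\varphi, &\varphi^0(t_0)&=\varphi(t_0),\\
\partial_s\varphi^j+\nabla\varphi^j\cdot f&=\mathbf 1_{s\le t_1}\,\gamma_j^\top h_j, &\varphi^j(t_0)&=0,\qquad j=1,\dots,m .
\end{aligned}
$$
These functions are bounded in $C^k$ by $K_\ell$. Their sum equals $\varphi$ on $[t_0,t_1]$, so at time $t$ it equals $\zeta\mapsto\zeta_l-x_l(t)$. The triangle inequality gives
$$
\sqrt{(HP_i(t)H^\top)_{ll}}\le\sum_{j=0}^m\big\|[\varphi^j(t)]\big\|_{P_i(t)} . \tag{22}
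$$
On $\Omega$ we have $\chi=0$. Replacing $d$ by $\tilde d$ in $f$ and $h_j$ creates residuals of $C^r$ norm at most $K_\ell\delta$. Lemma 2 therefore applies with $E=K_\ell(\delta^2+1/N)$.

For $j\ge1$, apply Lemma 2(a) at node $j$ on $[t_0,t_1]$, and then Lemma 2(c) on $[t_1,t]$. This gives, at every node $i$,
$$
\big\|[\varphi^j(t)]\big\|^2_{P_i(t)}\le K_\ell(\delta^2+1/N).
$$

For $j=0$, first apply Lemma 2(b) on $[t_0-1,t_0]$ to the function $(s-t_0+1)\varphi(t_0,\zeta)$. It vanishes at the initial time, and (11) allows $E=Ke^{-2\beta\ell}$. Thus $\max_i\|[\varphi(t_0)]\|^2_{P_i(t_0)}\le Ke^{-2\beta\ell}$, with $K$ independent of $\ell$ and $N$. Next apply Lemma 2(b) to $\varphi^0$ on $[t_0,t]$:
$$
\big\|[\varphi^0(t)]\big\|^2_{P_i(t)}\le Ke^{-(2\beta-\lambda)\ell}+K_\ell(\delta^2+1/N).
$$

Insert these bounds in (22), and bound the norm of $HP_iH^\top$ by its trace:
$$
\sigma(t)\le Ke^{-(2\beta-\lambda)\ell}+K_\ell(\delta^2+1/N),\qquad t\ge T .
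$$
Choose $\ell$ to make the first term at most $\varepsilon/2$. Then choose $\delta$ and $N_0$ to do the same for the second.

*Part (b).* If $0<\lambda<\alpha^\star$, part (a) gives $\limsup_t\sigma\to0$ as $N\to\infty$. So the right side of (12) is at least $\alpha^\star$.

Conversely, let $0<\mu<\lambda-\kappa\limsup_t\sigma$. Theorem 1 applies for suitable $\varepsilon$ and $T$. By (4), setting $z_i=\Phi(x)$ for all $i$ gives a solution of (6), with $\hat x_i=x$. For this solution, (9) and (5) give (3) with rate $\mu$. Hence $\mu\le\alpha^\star$.

### F. Proof of Proposition 2

Along a motion, $\|h(\xi,d)\|=2|\sin(\xi-x)|\ge|\xi-x|/K$, because $|\xi-x|\le2<\pi$. For every $\alpha$, it follows that $\frac d{dt}(\xi-x)^2\le-\alpha(\xi-x)^2+K_\alpha\mathcal E_\xi$. Thus $\alpha^\star=\infty$.

Let $e=\frac12\big(\Phi'(\pi/4)+\Phi'(-\pi/4)\big)$, so that $He=1$. Since $h'(\pi/4)+h'(-\pi/4)=0$, the vector $-C_1e$ is the average of the derivatives of $G_1^\circ$ at $\pm\pi/4$. By (5) and convexity, $\|e\|^2+\|C_1e\|_{Q_1}^2\le\kappa$. As $A=0$, equation (14) gives
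$$
\frac d{dt}e^\top S_1e\le-\lambda e^\top S_1e+\kappa .
$$
Hence $\limsup_t e^\top S_1e\le\kappa/\lambda$. The claim follows from $1=\|He\|^2\le\sigma\,e^\top S_1e$.

### G. Proof of Theorem 3

Let $\xi$ be a solution of (2) in $\Omega$. Then $W(0)\le n\kappa$ by (5), and $\dot W\le-\lambda W+4n\kappa$ by (8). So $W\le\bar W$, which proves the inclusion.

Fix $\epsilon>0$. Choose a smooth $\psi$ that vanishes within distance $\epsilon/2$ of $\mathcal X(t)$ and equals one at distance at least $\epsilon$. Define $\varphi$ by (21), with $t_1=t$ and $L=0$. It satisfies (10) with $\gamma=\eta\varphi h$, for every $\eta>0$.

If $J(0,\zeta)=0$, then the trajectory from $\zeta$ stays in $\Omega$ and solves (2), so it ends in $\mathcal X(t)$. Therefore the continuous function $J(0,\cdot)$ has a positive lower bound on the compact support of $\psi\circ X_t$. It follows that $\|\varphi(0)\|_{C^r}\to0$ as $\eta\to\infty$. Lemma 2(a) and $P_1(0)=I$ give
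$$
\|[\psi]\|_{P_1(t)}^2\le K_t\|\varphi(0)\|_{C^r}^2+K_{t,\eta,\psi}/N .
$$
Letting $N\to\infty$ and then $\eta\to\infty$ shows that $\|[\psi]\|_{P_1(t)}\to0$.

For $\zeta\in\mathcal X_N(t)$ and $\zeta'\in\mathcal X(t)$,
$$
|\Pi_N\psi(\zeta)-\Pi_N\psi(\zeta')|=\big|[\psi]^\top(\Phi(\zeta)-\Phi(\zeta'))\big|\le2\sqrt{\bar W}\,\|[\psi]\|_{P_1(t)} .
$$
Also $\Pi_N\psi\to\psi$ uniformly and $\psi(\zeta')=0$. For large $N$, we thus have $\psi<1$ on $\mathcal X_N(t)$. This set then lies within distance $\epsilon$ of $\mathcal X(t)$.

### H. Proof of Corollary 1

Definition 1 implies physical detectability. By Theorems 1 and 2, it remains to show that physical detectability with constants $(c,\alpha)$ implies (3) at every rate $\alpha'<\alpha$.

Choose $\ell\ge1$ with $8ce^{-\alpha\ell}\le e^{-\alpha'\ell}$. Let $\xi$ be a curve on $[s,t]$ with $t=s+\ell$. Denote its attitude block by $\mathsf R$, and put $E=\int_s^t\mathcal E_\xi\,d\tau$. We claim that
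$$
\|\xi(t)-x(t)\|^2\le e^{-\alpha'\ell}\|\xi(s)-x(s)\|^2+K_\ell E. \tag{23}
$$
Since $\Omega$ is bounded, it suffices to prove this for $E$ below a fixed small threshold.

For $E\le1$, the curves $\xi$ share a modulus of continuity. The residual $h_0$ vanishes exactly on $\mathrm{SO}(3)$. Hence, for small $E$, the matrix $\mathsf R$ stays in a neighborhood of $\mathrm{SO}(3)$ on which the nearest-point projection $\mathrm{pr}$ is smooth and $\|\mathsf R-\mathrm{pr}\,\mathsf R\|\le K\|h_0(\mathsf R)\|$.

Let $\xi'$ be $\xi$ with $\mathsf R$ replaced by $\mathrm{pr}\,\mathsf R$. It is a curve in $\Omega$. The projection commutes with right multiplication by rotations, so its differential maps $\mathsf R[\omega']_\times$ to $(\mathrm{pr}\,\mathsf R)[\omega']_\times$ for every $\omega'$. It follows that $\mathcal E_{\xi'}\le K\mathcal E_\xi$. The nearest-point property gives $\|\xi'(s)-x(s)\|\le2\|\xi(s)-x(s)\|$.

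Differentiating $\mathsf R^\top\mathsf R$ and $\det\mathsf R$ shows that both $h_0(\mathsf R)$ and its time derivative are bounded by $K\sqrt{\mathcal E_\xi}$. Therefore
$$
\|\xi(t)-\xi'(t)\|^2\le K\|h_0(\mathsf R(t))\|^2\le K_\ell E .
$$
Applying physical detectability to $\xi'$ now gives (23).

On intervals shorter than $\ell$, Grönwall's lemma gives $\|\xi(t)-x(t)\|^2\le K_\ell(\|\xi(s)-x(s)\|^2+E)$. Concatenating this bound with (23) proves (3) at rate $\alpha'$.
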